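# Many body levels in the edge of the spectrum: where the non-interacting limit ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lowest levels of non-interacting random matrix subunits are sums of single body levels. We couple a fixed number $g\ge2$ of large Gaussian or Wishart subunits by a GUE interaction. We find a necessary and sufficient condition for these levels to survive, up to shift and scale, and derive the laws that replace them. In the critical window, for Gaussian subunits and for six or more Wishart subunits, finitely many levels remain as a quadratic function of the non-interacting ones, and the rest collapse into an Airy edge. For two to five Wishart subunits the limit is a determinantal process that depends on the whole non-interacting edge.

## I. Introduction

Take $g$ independent subunits, each modelled by an $N\times N$ random matrix. Without interaction, the ensemble averaged many body density of states (*mdos*) is a convolution of single body densities (*sdos*). Shukla [1] used this to derive differential equations for the *mdos* in the spectral edge of Gaussian and Wishart subunits. The physical motivation is that edge levels are far apart, so an interaction may fail to mix them. The sensitivity to the interaction is left open in [1]. This leads to two questions:

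(i) exactly how strong can the interaction be before the non-interacting edge is lost?

(ii) what is the law of the lowest levels at that strength?

We answer both for $H=H_0+\lambda V$, with $g\geq2$ fixed and $N\to\infty$. Here $H_0$ is the non-interacting Hamiltonian and $V$ is a GUE matrix on the full space. Each subunit, and $V$, has spectral width $4$. The edge is said to survive if the ratios of the lowest excitation energies are asymptotically unchanged. Let $\sigma$ be the limiting *sdos* on $[0,4]$, and put $\lambda_c^{-2}=\int x^{-2}\sigma^{*g}(x)\,dx$. The answer is as follows.

| Subunits | Threshold for $\lambda$ | Law in the critical window |
|---|---|---|
| Gaussian, $g\ge2$ | $\lambda_c$, equal to $\sqrt{2\pi/(4-\pi)}$ for $g=2$ | quadratic, eq. (9) |
| Wishart, $g=2,3$ | of order $N^{g/2-2}$ | determinantal, eq. (10) |
| Wishart, $g=4$ | $\pi/\sqrt{2\ln N}$ | determinantal, eq. (10) |
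| Wishart, $g=5$ | $\lambda_c$ | determinantal, eq. (10) |
| Wishart, $g\ge6$ | $\lambda_c$ | quadratic, eq. (9) |

For Wishart subunits with $g\ge4$, the window is centred at an explicit sample dependent coupling, asymptotic to the listed threshold.

A threshold of this type is known from Lee and Schnelli [2], who add a Wigner matrix to independent levels whose density vanishes as $x^\kappa$ with $\kappa>1$. The formula for $\lambda_c$ and the linear compression of the levels below it are already in their work, which excludes the critical coupling. Airy statistics at regular edges of the deformed GUE are proved in [3].

At the critical coupling, Claeys, Neuschel and Venker [4] obtain Airy statistics near an interior zero of order $\kappa>2$, and set aside $1<\kappa\le2$ as a different problem. Neuschel and Venker [5] assume a bounded fifth inverse moment. In our model this holds for $\kappa>4$, where it gives the local Airy kernel but not the levels lying below that edge. Katori and Tanemura [6] and Assiotis and Li [7] obtain kernels from entire functions when the inverse squares of the levels are summable. This covers the kernel limit for two or three Wishart subunits. A single hard edge matrix is treated in [8].

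The main new results here are the exact criterion, the quadratic law, and the critical laws at $\kappa=1,\frac32,2$. These exponents occur for four, five and six Wishart subunits, and $\kappa=2$ is also the case of two Gaussian subunits. The quadratic law is related to the outlier transition of Baik, Ben Arous and Péché [9], with the lowest non-interacting levels acting as spikes.

Section II derives the properties of the non-interacting levels that we need. Section III adds the interaction. Sections IV and V apply the result to Gaussian and Wishart subunits.

## II. Non-interacting many body levels

Let $H_0=\sum_{s=1}^g\mathcal H^{(s)}$ be the tensor sum of independent copies of one ensemble. Its size is $M=N^g$. With $\beta=1$ or $2$, the single body levels $x_1\le\dots\le x_N$ have density proportional to $\prod_{i<j}|x_i-x_j|^\beta$ times

$$\prod_i e^{-\beta N(x_i-2)^2/4}\quad\text{(Gaussian)},\qquad \prod_i x_i^{a'}e^{-\beta Nx_i/2},\quad x_i>0\quad\text{(Wishart)}.$$

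The second case is $C^\dagger C$ with $C$ of size $(N+a)\times N$, where $a\ge0$ is fixed and $a'=\beta(a+1)/2-1$.

The limiting *sdos* is $\sigma(x)=x^{\alpha-1}\sqrt{4-x}/2\pi$, with $\alpha=3/2$ for Gaussian and $\alpha=1/2$ for Wishart subunits. Put

$$\delta=N^{-1/\alpha},\qquad \nu=g\alpha,\qquad A_k=\int x^{-k}\sigma^{*g}(x)\,dx .$$

Then $M=\delta^{-\nu}$, and $\sigma^{*g}(x)\sim c_gx^{\nu-1}$ as $x\to0$, with $c_g=(\Gamma(\alpha)/\pi)^g/\Gamma(\nu)$. Thus $\kappa=\nu-1$.

We use the known edge limits [10, 11]. Any fixed number of the lowest $x_i/\delta$ converge jointly in law to the first points of a process $\zeta_1<\zeta_2<\cdots\to\infty$. It is the reflected Airy$_\beta$ process or a rescaled Bessel$_\beta$ process, and it has locally integrable correlation functions. Its mean density is denoted by $f_1$.

Let $E_1^0\le E_2^0\le\cdots$ be the levels of $H_0$, and define

$$\xi_j=\frac{E_j^0-E_1^0}{\delta},\qquad S_k=\sum_{j\ge2}\xi_j^{-k}. \tag{1}$$

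Throughout, $c$ and $C$ are positive constants independent of $N$.

### A. Comparison with the convolution

For $r$ subunits and $y>0$, define

$$\Sigma_{k,r}(y)=\sum_{i_1,\dots,i_r}\Big(y+\sum_{s\le r}|x^{(s)}_{i_s}|/\delta\Big)^{-k},\qquad D_{k,r}(y)=N^r\!\int (y+x/\delta)^{-k}\sigma^{*r}(x)\,dx,$$

with $D_{k,0}(y)=y^{-k}$.

**Lemma 1.** For fixed $k,r\ge1$, uniformly in $y>0$,

$$\big\langle|\Sigma_{k,r}(y)-D_{k,r}(y)|\big\rangle\le C\sum_{r'=0}^{r-1}D_{k,r'}(y). \tag{2}$$

*Proof.* We begin with a simple case of the loop equation argument of [12]. Let $z=i\eta$ with $\eta>0$, and let $\hat m=N^{-1}\sum_i(x_i-z)^{-1}$. Define

$$P=\hat m^2+(z-2)\hat m+1,\quad f(x)=\frac1{x-z}\qquad\text{(Gaussian)},$$

$$P=\hat m^2+\hat m+\frac1z,\quad f(x)=\frac{x}{z(x-z)}\qquad\text{(Wishart)}.$$

In both cases $|f|\le1/\eta$ and $P=(\hat m-m)(\hat m-\tilde m)$, where $m$ is the Stieltjes transform of $\sigma$ and $\tilde m$ is the other root. Integration by parts in the joint density gives

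$$\langle(P+R)\bar P\rangle=\frac{2}{\beta N^2}\Big\langle\sum_if(x_i)\,\partial_i\bar P\Big\rangle . \tag{3}$$

Here $R=(2/\beta-1)\hat m'/N$, with the additional term $-2a'\hat m/(\beta Nz)$ in the Wishart case.

Put $u=|\hat m-m|$, $v=|\hat m-\tilde m|$ and $\gamma=|m-\tilde m|$. In the Gaussian case $\operatorname{Im}\tilde m=-\eta-\operatorname{Im}m$, and $(m-\tilde m)^2=z^2-4z$ has negative real part. Hence $v\ge\operatorname{Im}\hat m$ and $v\ge\gamma/3$. In the Wishart case $\tilde m=-1-m$, and $m,\hat m$ lie in the first quadrant. Hence $v\ge|\hat m|$ and $v\ge\gamma/2$. In both cases $v\asymp u+\gamma$.

With $\epsilon=1/(N\eta)$, we have $|R|\le C\epsilon v$ and $\sum_i|\partial_i\bar P|\le(u+v)\operatorname{Im}\hat m/\eta$. Eq. (3) therefore gives

$$\langle u^2v^2\rangle\le C\epsilon\langle uv^2\rangle+C\epsilon^2\langle v^2\rangle,$$

and so $\langle u^2v^2\rangle\le C\epsilon^2\langle v^2\rangle$. It follows that $\langle u^2\rangle^2+\gamma^2\langle u^2\rangle\le C\epsilon^2(\langle u^2\rangle+\gamma^2)$. Hence $\langle u\rangle\le C/(N\eta)$.

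Next use the identity

$$\frac1{|x|+y}=\frac2\pi\int_0^\infty\operatorname{Im}\frac1{x-i\eta}\;\frac{\eta\,d\eta}{y^2+\eta^2}.$$

The $(k-1)$th derivative in $y$ of $\eta/(y^2+\eta^2)$ is at most $C\eta(y^2+\eta^2)^{-(k+1)/2}$ in modulus. Integrating this against the bound on $\langle u\rangle$ and rescaling proves (2) for $r=1$.

For larger $r$, condition on the first $r-1$ subunits and replace the last spectrum by $N\sigma$. The mean error is at most $C\langle\Sigma_{k,r-1}(y)\rangle$. What remains is $N\int\Sigma_{k,r-1}(y+x/\delta)\sigma(x)\,dx$. The induction hypothesis applies to both expressions. ∎

### B. Inverse moments of the excitation energies

Put $s_k=c_g\ln(1/\delta)$ if $\nu=k$, and $s_k=A_k\delta^{k-\nu}$ if $\nu>k$.

**Lemma 2.** Every subsequence has a further subsequence along which the spectra can be realized on one probability space so that, almost surely:

- **(P1)** $\xi_j\to\bar\xi_j$ for each $j$, where $0=\bar\xi_1<\bar\xi_2<\cdots\to\infty$.
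- **(P2)** For $k=2,3$: if $\nu<k$, then $S_k\to\sum_{j\ge2}\bar\xi_j^{-k}<\infty$. If $\nu\ge k$, then $S_k\sim s_k\to\infty$.
- **(P3)** If $\nu\ge2$, then $\sum_{j\ge2}\bar\xi_j^{-2}=\infty$.

Any given sequence of $[-\infty,\infty]$-valued functions of the spectra can be made to converge as well.

*Proof.* By Skorokhod's theorem we may assume that the given functions and each $x_i^{(s)}/\delta$ converge almost surely. Then $E_j^0/\delta\to e_j$, where $e_1\le e_2\le\cdots$ are the ordered sums $\sum_s\zeta^{(s)}_{i_s}$.

Equality of two sums would force a difference of two points of one subunit to take a value fixed by the other subunits. This has probability zero, since the two point correlation function exists. This proves (P1), with $\bar\xi_j=e_j-e_1$.

For fixed $y$, the behaviour of $\sigma^{*r}$ at zero shows that $D_{k,r}(y)$ tends to a positive multiple of $y^{r\alpha-k}$ if $r\alpha<k$. It is of order $\ln(1/\delta)$ if $r\alpha=k$, and of order $\delta^{k-r\alpha}$ if $r\alpha>k$. For $\nu\ge k$ we have $D_{k,g}(y)\sim s_k$.

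Let $\tilde e_j=\sum_s|x_{i_s}^{(s)}|/\delta$, with the indices that make up level $j$. The differences $|\tilde e_j-\xi_j|$ are at most $3\sum_s|x_1^{(s)}|/\delta$, which stays bounded.

If $\nu\ge k$, eq. (2) gives $\Sigma_{k,g}(1)/s_k\to1$ in mean. By (P1), bounded shifts of the levels do not affect the asymptotics of this divergent sum. If $\nu<k$, the tail $\sum_{\tilde e_j\ge y}\tilde e_j^{-k}$ is at most $2^k\Sigma_{k,g}(y)$, whose mean is asymptotically at most $Cy^{\nu-k}$ for $y\ge1$. Thus (P2) holds in probability, and almost surely along a further subsequence.

For (P3), take an integer $k>\nu$, and let $\bar\Sigma(y)$ be the limit of $\Sigma_{k,g}(y)$. By (2) and Fatou's lemma, $y^{k-\nu}\bar\Sigma(y)$ tends in mean to a positive constant as $y\to\infty$. If $\sum\bar\xi_j^{-2}$ were finite, dominated convergence would give $y^{k-2}\bar\Sigma(y)\to0$. For $\nu\ge2$ this has probability zero. ∎

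## III. Many body levels with interaction

Let $V$ be an independent $M\times M$ GUE matrix with $\langle|V_{ij}|^2\rangle=1/M$. Let $E_1\le E_2\le\cdots$ be the levels of $H=H_0+\lambda V$. The coupling $\lambda>0$ may depend on $N$ and on the spectrum of $H_0$.

We say that the non-interacting edge **survives** if, for every fixed $j$,

$$\frac{E_j-E_1}{E_2-E_1}-\frac{E_j^0-E_1^0}{E_2^0-E_1^0}\longrightarrow0\quad\text{in probability}. \tag{4}$$

This allows any sample dependent shift and change of scale.

Define

$$T=\frac{M\delta^2}{\lambda^2},\qquad \theta=T-S_2,\qquad \tau=\frac{\theta}{2S_3},\qquad y_j=\frac T\delta(E_j-E_1^0)+S_1 . \tag{5}$$

The parameter $\tau$ vanishes at the coupling $\lambda_*$ given by

$$\lambda_*^{-2}=\frac1M\sum_{j\ge2}(E_j^0-E_1^0)^{-2}. \tag{6}$$

By unitary invariance, given $H_0$, the $y_j$ are distributed as the eigenvalues of $T\operatorname{diag}(\xi)+\sqrt T\,W+S_1$. Here $W$ is GUE with entries of unit variance. By the formula of Brézin, Hikami and Johansson [13], they form a determinantal process with kernel

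$$K(x,y)=\frac1{(2\pi i)^2}\oint dz\int dw\;\frac{F(w)}{F(z)}\,\frac{e^{xz-yw}}{w-z},\qquad F(w)=e^{Tw^2/2+S_1w}\prod_{j\ge1}(w-\xi_j). \tag{7}$$

The $z$ contour surrounds all the $\xi_j$ anticlockwise. The $w$ contour is an upward vertical line that does not meet it. The diagonal $K(y,y)$ is the rescaled *mdos*, averaged over $V$.

We also use

$$\mathcal E(v)=(1-v)e^{v+v^2/2},\qquad \phi(w)=\frac{F'(w)}{F(w)}=\theta w+\frac1w-w^2\sum_{j\ge2}\frac1{\xi_j^2(\xi_j-w)}. \tag{8}$$

Finally, $\mathfrak a_1<\mathfrak a_2<\cdots$ denotes the reflected Airy$_2$ process, with kernel $K_{\rm Ai}(-x,-y)$.

**Theorem 1.** Fix non-interacting spectra satisfying (P1)–(P3), and suppose $\tau\to\bar\tau\in[-\infty,\infty]$. The following limits hold in law with respect to $V$, jointly for finitely many $j$.

**(a)** If $\bar\tau=+\infty$, then $y_j/\theta\to\bar\xi_j$. The excitation energies are thus multiplied by $1-\lambda^2/\lambda_*^2$, to leading order.

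**(b)** If $\nu\ge3$ and $\bar\tau$ is finite, then

$$y_j/S_3\longrightarrow\bar\tau^2-(\bar\tau-\bar\xi_j)_+^2 . \tag{9}$$

Suppose also that $\bar\tau$ is none of the $\bar\xi_j$, and that $n$ of them lie below it. Then $(y_{n+j}-y_*)/S_3^{1/3}\to\mathfrak a_j$ for a suitable centring $y_*$.

**(c)** If $\nu<3$, $\bar\tau$ is finite and $T\not\to0$, then the $y_j$ converge to the ordered points of a determinantal process with infinitely many points. Its kernel is (7), with the contours of Sec. III D and with $F$ replaced by

$$\bar F(w)=w\,e^{\bar\theta w^2/2}\prod_{j\ge2}\mathcal E(w/\bar\xi_j),\qquad\bar\theta=\lim\theta . \tag{10}$$

**(d)** If $\bar\tau=-\infty$ or $T\to0$, then $(y_j-y_*)/\ell\to\mathfrak a_j$ for suitable $y_*$ and $\ell$.

**Theorem 2.** For Gaussian or Wishart subunits, fixed $g\ge2$ and a GUE interaction, the non-interacting edge survives if and only if $\tau\to+\infty$ in probability.

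The proof of Theorem 1 uses neither the tensor structure nor the precise value of $s_k$. It applies, for example, to $\xi_j=(j-1)^{1/\nu}$ with any real $\nu>0$. For a one-sided edge, it therefore covers the range $1<\kappa\le2$ mentioned in Sec. I.

### A. Two estimates for the kernel

We shall sometimes delete or raise levels while keeping the numbers $T$ and $S_1$ fixed. Formula (7) remains valid, also for repeated levels. Raising levels raises every $y_j$. Deleting $n$ levels gives a principal minor, whose eigenvalues satisfy

$$y_j\le y_j'\le y_{j+n}. \tag{11}$$

Lemmas 3 and 4 hold for arbitrary real levels, with $\phi=F'/F$.

We also use a standard convergence fact. If kernels converge locally uniformly, their Fredholm series converge by Hadamard's inequality, and so do the point processes. The ordered points converge too, provided the limit has infinitely many points and the mean number below $-A$ is uniformly small for large $A$.

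Let $\omega$ be real and not a level. Write $K=K^-+K^+$, collecting the $z$ residues below and above $\omega$. In each residue the $w$ integrand is entire, so its vertical line can be shifted freely. Put

$$b_j=\xi_j-\omega,\quad \Delta=\min_j|b_j|,\quad q=\phi'(\omega),\quad p=\sum_{b_j>0}b_j^{-3}.$$

For $q\geq0$ put $\ell=q^{1/2}+p^{1/3}$ and

$$\tilde K^\pm(x,y)=\ell\,e^{-\omega\ell(x-y)}K^\pm\big(\phi(\omega)+\ell x,\ \phi(\omega)+\ell y\big).$$

The exponential factor does not change the correlation functions.

**Lemma 3.** Suppose $q\ge0$, $\ell\Delta\to\infty$, and the number $n$ of levels below $\omega$ is bounded. Then, for each $A\geq0$ and large $N$,

$$|\tilde K^+(x,y)|\le C_A\,e^{(x+y)/2}\qquad(x,y\le A).$$

If $q=0$, then $\tilde K^+(x,y)\to K_{\rm Ai}(-x,-y)$ locally uniformly.

*Proof.* After a change of variables, $\tilde K^+$ has the form (7), with the $z$ contour surrounding only the positive zeros of

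$$G(v)=e^{qv^2/2\ell^2}\prod_j\mathcal E\big(v/(\ell b_j)\big),$$

which replaces $F$.

Deform the $z$ contour to the boundary of $\{|z|\ge1,\ |\arg z|\le\pi/5\}$. Deform the $w$ contour to the boundary of $\{|w|\ge1,\ |\arg w|\ge2\pi/3\}$. The Gaussian factor in $F$ justifies both deformations. On the new contours $\operatorname{Re}z\ge1/2$ and $\operatorname{Re}w\le-1/2$. On the two arcs $|\ln G|\le C$.

For the rays, use

$$\frac{d}{d\rho}\ln|\mathcal E(\rho e^{i\varphi})|=\frac{\rho^2(\rho\cos2\varphi-\cos3\varphi)}{|1-\rho e^{i\varphi}|^2}. \tag{12}$$

Put $h(\rho)=\rho^3/(1+\rho)$. Eq. (12) gives $\ln|\mathcal E|\ge ch(\rho)$ at $\varphi=\pm\pi/5$, and $\ln|\mathcal E|\le-ch(\rho)$ at $\varphi=\pm2\pi/3$. On the opposite rays, which occur for $b_j<0$, it gives $\big|\ln|\mathcal E|\big|\le C\rho^2$.

For $r\ge1$ and $\ell b_j\ge1$ we have $h(r/(\ell b_j))\ge r^2/(2\ell^3b_j^3)$. Also $q/\ell^2+p/\ell^3\ge1/8$. Consequently

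$$\pm\ln|G(v)|\ge\Big[c\Big(\frac q{\ell^2}+\frac p{\ell^3}\Big)-\frac{Cn}{(\ell\Delta)^2}\Big]|v|^2\ge c'|v|^2, \tag{13}$$

with the plus sign on the $z$ rays and the minus sign on the $w$ rays. Since $|e^{xz-yw}|\le e^{(x+y)/2}e^{A(|z|+|w|)}$, the bound follows.

If $q=0$, then $\sum_j(\ell b_j)^{-3}\to1$ and $\sum_j(\ell b_j)^{-4}\to0$. Hence $G(v)\to e^{-v^3/3}$. Dominated convergence gives the double contour integral for the Airy kernel. ∎

In particular, if $n=q=0$ and $\ell\Delta\to\infty$, then

$$(y_j-\phi(\omega))/\ell\longrightarrow\mathfrak a_j . \tag{14}$$

Next let $\xi_j$ be a simple level, and let $\rho_j(x)$ be the contribution of its residue to $K(x,x)$. Let $\mu_j$ and $q_j$ be the value and the derivative of $\phi(w)-1/(w-\xi_j)$ at $w=\xi_j$. Let $\Phi$ be the standard normal distribution function.

**Lemma 4.** If $q_j>0$, then

$$\sup_x\Big|\int_{-\infty}^x\rho_j-\Phi\Big(\frac{x-\mu_j}{\sqrt{q_j}}\Big)\Big|\le q_j^{-3/2}\sum_{l\ne j}|\xi_l-\xi_j|^{-3}.$$

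*Proof.* Taking the $w$ line through $\xi_j$ shows that

$$\int e^{irx}\rho_j(x)\,dx=\frac{F(\xi_j+ir)}{irF'(\xi_j)}=e^{i\mu_jr-q_jr^2/2}\prod_{l\ne j}\mathcal E\Big(\frac{ir}{\xi_l-\xi_j}\Big).$$

For real $t$ we have $|\mathcal E(it)|^2=(1+t^2)e^{-t^2}\le1$. Since $\mathcal E'(v)=-v^2e^{v+v^2/2}$, we also have $|\mathcal E(it)-1|\le|t|^3/3$. The product thus differs from $1$ by at most $\frac13|r|^3\sum_{l\neq j}|\xi_l-\xi_j|^{-3}$.

By Fourier inversion, the difference of the distribution functions is at most the integral of this bound against $e^{-q_jr^2/2}\,dr/(2\pi|r|)$. ∎

### B. Isolated levels: proof of (a) and (b)

In case (a) put $\Lambda=\theta$ and $\psi(w)=w$. In case (b) put $\Lambda=S_3$ and $\psi(w)=2\bar\tau w-w^2$. In both cases $\Lambda\to\infty$, $S_3=O(\Lambda)$, and

$$\phi/\Lambda\to\psi\quad\text{locally uniformly on }\mathbb C\setminus\{\bar\xi_j\}. \tag{15}$$

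In (a) this holds because the sum in (8) is $O(S_3)=o(\theta)$. In (b), any fixed number of its terms is bounded, while $\xi_j/(\xi_j-w)$ is close to $1$ for the rest. The sum is then $S_3(1+o(1))$. Deleting finitely many levels preserves (15).

*Counting.* Fix $\omega_0<\bar\tau$, different from all the $\bar\xi_j$, and let $n$ of them lie below it. Let $\mathcal N$ be the number of $y_j$ below $\Lambda\psi(\omega_0)$. We claim that

$$\langle|\mathcal N-n|\rangle\to0 . \tag{16}$$

Split $K$ at a point $\omega\in(\omega_0,\bar\tau)$ in the same gap. There $q\asymp\Lambda$, $\ell\asymp\sqrt\Lambda$ and $\Delta\asymp1$. Also $\phi(\omega)-\Lambda\psi(\omega_0)\ge c\Lambda$. By Lemma 3, $K^+$ contributes $o(1)$ to $\langle\mathcal N\rangle$.

For $j\le n$, eq. (15) and Cauchy's formula give $\mu_j/\Lambda\to\psi(\bar\xi_j)<\psi(\omega_0)$ and $q_j/\Lambda\to\psi'(\bar\xi_j)>0$. The error in Lemma 4 is $O(\Lambda^{-1/2})$. Each of these residues therefore contributes $1+o(1)$, and $\langle\mathcal N\rangle\to n$.

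Now delete the lowest $n$ levels. The same argument shows that the new count $\mathcal N'$ has mean $o(1)$. By (11), $\mathcal N\le n+\mathcal N'$. Together with $\langle\mathcal N\rangle\to n$, this proves (16).

Taking $\omega_0$ just below and just above $\bar\xi_j$ gives $y_j/\Lambda\to\psi(\bar\xi_j)$ whenever $\bar\xi_j<\bar\tau$. This proves (a), and it proves (9) for these $j$. For the other $j$, letting $\omega_0\uparrow\bar\tau$ gives the lower bound in (9).

*The remaining levels in (b).* Suppose first that $\bar\tau$ is none of the $\bar\xi_j$. By (15), $\phi'$ has a zero $\omega\to\bar\tau$. Split $K$ there. Then $\ell\sim S_3^{1/3}$ and $y_*:=\phi(\omega)=S_3(\bar\tau^2+o(1))$. By Lemma 3, $\tilde K^+$ tends to the Airy kernel.

The term $j\le n$ of $\tilde K^-$ is

$$\frac{e^{x\ell b_j}}{G'(\ell b_j)}\,\frac1{2\pi i}\int\frac{G(w)e^{-yw}}{w-\ell b_j}\,dw .$$

For bounded $x,y$, the integral is bounded by (13), and the exponential in front is $e^{O(\ell)}$. Since $\ln\mathcal E(v)=-v^3/3+O(v^4)$ and $b_j<0$,

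$$\ln|G'(\ell b_j)|=O(\ln\ell)+\sum_{l\ne j}\ln|\mathcal E(b_j/b_l)|=\tfrac13|b_j|^3S_3+o(S_3).$$

Hence $\tilde K^-\to0$ locally uniformly.

Choose $\omega_0<\bar\tau$ in the gap containing $\bar\tau$. By (16), exactly $n$ points lie below $S_3\psi(\omega_0)$ with probability tending to one. By Lemmas 3 and 4, the mean number between this value and $y_*-A\ell$ is at most $Ce^{-A}+o(1)$. Thus $(y_{n+j}-y_*)/\ell\to\mathfrak a_j$, which also completes (9).

If $\bar\tau$ equals some $\bar\xi_i$, delete that level. The argument just given applies to the minor, and (11) supplies the upper bound in (9). ∎

### C. Strong interaction: proof of (d)

On $(-\infty,0)$, the function $\phi'(w)=T-\sum_j(\xi_j-w)^{-2}$ decreases from $T$ to $-\infty$. Let $\omega$ be its zero there. For each fixed $A>0$ and large $N$,

$$\phi'(-A)\le\min\{T-A^{-2},\ 2S_3(\tau+A)\}<0 .$$

Hence $\omega\to-\infty$. Therefore $(\ell\Delta)^3=\sum_j(1+\xi_j/|\omega|)^{-3}\to\infty$, and (14) applies. ∎

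### D. Determinantal limit: proof of (c)

Up to a constant factor, $F(w)=we^{\theta w^2/2}\prod_{j\ge2}\mathcal E(w/\xi_j)$. By (P1) and (P2), this converges to $\bar F$ locally uniformly.

Take for $z$ the boundary of $\{|z|\le1\}\cup\{|\arg z|\le\pi/5\}$, anticlockwise. Take for $w$ the boundary of $\{|w|\ge4,\ |\arg w|\ge2\pi/3\}$, upward. Then $\operatorname{Re}(z-w)\ge1$.

We have

$$\bar\theta+\sum_{j\ge2}\bar\xi_j^{-2}\in(0,\infty]. \tag{17}$$

For $\nu\ge2$ this is (P3). For $\nu<2$ the left side is $\lim T$. Fix $J$ such that $\bar\theta+\sum_{j=2}^J\bar\xi_j^{-2}>0$.

On the rays, the part of $F$ that omits the factors $j>J$ has logarithmic modulus

$$\tfrac12\Big(\theta+\sum_{j=2}^J\xi_j^{-2}\Big)\operatorname{Re}v^2+O(|v|).$$

By (12), each omitted factor has modulus at least $1$ on the $z$ rays and at most $1$ on the $w$ rays. Hence $|F(w)/F(z)|\le Ce^{-c(|w|^2+|z|^2)}$ on the contours. The kernels therefore converge locally uniformly, and $K(x,x)\le Ce^x$ for $x\le0$.

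It remains to show that no $y_j$ escapes to $+\infty$. For any $J$, raise the lowest $J$ levels to $\xi_J$, and call the new logarithmic derivative $\phi_J$. Let $\omega$ be the zero of $\phi_J'$ below $\xi_J$. At this point $n=q=0$ and $(\ell\Delta)^3\ge J$.

For fixed $J$, the functions $\phi_J$ converge, with their derivatives, on $(-\infty,\bar\xi_J)$. The derivative of the limit decreases strictly from the value (17) to $-\infty$. Hence $\omega$, $\phi_J(\omega)$ and $\ell$ have finite limits.

Given any $R_N\to\infty$, let $J\to\infty$ so slowly that $|\phi_J(\omega)|+\ell=o(R_N)$. By (14), each fixed eigenvalue of the raised system is below $R_N$ with probability tending to one. The same then holds for $y_j$. Since $R_N$ was arbitrary, each $y_j$ is tight, and the limit has infinitely many points. ∎

### E. The criterion: proof of Theorem 2

Apply Lemma 2 along an arbitrary subsequence, with $\tau$ converging almost surely. If $\tau\to+\infty$ in probability, case (a) gives (4).

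Conversely, assume (4). Along a further subsequence, (4) holds conditionally on the non-interacting spectra, almost surely. Cases (a)–(d) are exhaustive, so it suffices to exclude (b), (c) and (d).

In (c) and (d), the limit process has a three point correlation function. The limit of $(y_3-y_1)/(y_2-y_1)$ therefore has no atom. It cannot be the constant $\bar\xi_3/\bar\xi_2$.

In (b), let $n$ be the number of $\bar\xi_j<\bar\tau$. After deleting at most one level, the $y'_{n+j}$ have the Airy limit. By (11), for $j\ge2$,

$$\frac{y_{n+j+1}-y_{n+2}}{y_{n+3}-y_{n+2}}\ge\frac{y'_{n+j}-y'_{n+2}}{y'_{n+3}-y'_{n+1}} .$$

Survival would then imply, almost surely for all $j\ge2$,

$$\frac{\bar\xi_{n+j+1}-\bar\xi_{n+2}}{\bar\xi_{n+3}-\bar\xi_{n+2}}\ge\frac{\mathfrak a_j-\mathfrak a_2}{\mathfrak a_3-\mathfrak a_1}.$$

The Airy density grows as a square root, so $\sum_j(1+|\mathfrak a_j|)^{-2}<\infty$ almost surely. Hence $\sum\bar\xi_j^{-2}<\infty$, contrary to (P3). ∎

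## IV. Stationary Gaussian ensembles

For GOE or GUE subunits, $\delta=N^{-2/3}$ and $\nu=3g/2\ge3$. Here the critical window can be placed at a deterministic coupling. Write $s_3=M\delta^3L$, so that

$$L=\frac{\ln N}{12\pi}\quad(g=2),\qquad L=A_3\quad(g\ge3).$$

With $\lambda_c^{-2}=A_2$, write a deterministic coupling as

$$\lambda^{-2}=\lambda_c^{-2}+2LN^{-2/3}\,t_N .$$

Recall that $e_1<e_2<\cdots$ are the sums of $g$ independent reflected Airy$_\beta$ processes. Their mean density is the non-interacting edge *mdos* $f_1^{*g}$, with the convolution taken over the whole line.

**Theorem 3.** For Gaussian subunits, fixed $g\ge2$ and a GUE interaction, the non-interacting edge survives if and only if $t_N\to+\infty$. If $t_N\to t\in\mathbb R$, then, jointly in law,

$$\frac{N^{4/3}}{\lambda_c^2L}\,(E_j-E_1)\longrightarrow(t-e_1)_+^2-(t-e_j)_+^2, \tag{18}$$

$$\frac{N^{2g/3}}{\lambda_c^2L^{1/3}}\,(E_{n+j}-E_{n+1})\longrightarrow\mathfrak a_j-\mathfrak a_1 . \tag{19}$$

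Here $n$ is the number of levels $E_j^0<tN^{-2/3}$, and $(\mathfrak a_j)$ is independent of $(e_j)$.

*Proof.* Work in the realization of Lemma 2, with $O(\cdot)$ and $o(\cdot)$ understood in probability. We show that

$$S_2=M\delta^2A_2+2s_3e_1+o(s_3). \tag{20}$$

The quantity $Q=\sum_{r<g}D_{2,r}(1)$ is $O(1)$ for $g=2$ and $O(\delta^{1/2}s_3)$ for $g\ge3$. In both cases $Q=o(s_3)$. With $u=x/\delta$,

$$M\delta^2A_2-D_{2,g}(1)=M\int\frac{2u+1}{u^2(u+1)^2}\,\sigma^{*g}(x)\,dx\sim2s_3 .$$

Lemma 1 therefore gives $\Sigma_{2,g}(1)=M\delta^2A_2-2s_3+o(s_3)$.

Consider the many body levels that contain a negative single body level. Each subunit has $O(1)$ negative levels. By Lemma 1 for the other $g-1$ subunits, their contribution to $\Sigma_{2,g}(1)$ is $O(Q)$. The same holds for $S_2$ and $S_3$, because $\xi_j^{-1}\le O(1)(\tilde e_j+1)^{-1}$ uniformly in $j\ge2$.

For all other $j\ge2$ we have $\tilde e_j+1=\xi_j+d$, where $d=1+E_1^0/\delta$. Uniformly in these $j$,

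$$\xi_j^{-2}-(\xi_j+d)^{-2}=2d\,\xi_j^{-3}+O(\xi_j^{-4}).$$

By (P1) and (P2), $S_4=o(S_3)$. Summing gives $S_2-\Sigma_{2,g}(1)=2(1+e_1)s_3+o(s_3)$, which proves (20).

Since $T=M\delta^2A_2+2s_3t_N$, we obtain $\tau=t_N-e_1+o(1+|t_N|)$. The first claim now follows from Theorem 2.

If $t_N\to t$, then $\bar\tau-\bar\xi_j=t-e_j$, which is almost surely nonzero for every $j$. Theorem 1(b) gives (18) and (19), because

$$\delta S_3/T\sim\lambda_c^2L\delta^2,\qquad \delta S_3^{1/3}/T\sim\lambda_c^2L^{1/3}M^{-2/3}.$$

Independence holds because the conditional limit law in (19) does not depend on the non-interacting spectra. ∎

The convolution density thus keeps a meaning inside the critical window. In the limit law, the mean number of isolated levels is $\int_{-\infty}^tf_1^{*g}$. At exactly $\lambda=\lambda_c$, the isolated levels come from the non-interacting levels that lie below the support of $\sigma^{*g}$.

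For $g=2$ the threshold is elementary. From the Stieltjes transform of the semicircle,

$$\int\frac{\sigma(u)\,du}{(u+x)^2}=\frac12\Big(\frac{x+2}{\sqrt{x(x+4)}}-1\Big).$$

The substitution $x=4\cos\varphi$ then gives

$$A_2=\frac1{4\pi}\int_0^4(x+2)\sqrt{\frac{4-x}{4+x}}\,dx-\frac12=\frac2\pi-\frac12 .$$

Hence $\lambda_c=\sqrt{2\pi/(4-\pi)}\approx2.71$. For $2<\lambda<\lambda_c$, the edge survives an interaction whose spectrum is wider than that of $H_0$.

## V. Stationary Wishart ensembles

For real or complex Wishart subunits, $\delta=N^{-2}$, $\nu=g/2$ and $T=N^{g-4}/\lambda^2$.

**Theorem 4.** For Wishart subunits, a GUE interaction and deterministic $\lambda$:

1. If $g=2$ or $3$, the edge survives if and only if $\lambda N^{2-g/2}\to0$.
2. If $g\ge4$, put $\lambda_0=\pi/\sqrt{2\ln N}$ for $g=4$, and $\lambda_0=A_2^{-1/2}$ for $g\ge5$. The edge survives if $\limsup\lambda/\lambda_0<1$. It is replaced by an Airy edge if $\liminf\lambda/\lambda_0>1$.

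*Proof.* For $g=2,3$, both $S_2$ and $S_3$ have finite positive limits. Thus $\tau\to+\infty$ exactly when $T\to\infty$.

For $g=4$, we have $c_4=\pi^{-2}$, so $S_2\sim2\pi^{-2}\ln N$. For $g\ge5$, we have $S_2\sim A_2N^{g-4}$. In both cases $\lambda_*/\lambda_0\to1$ and $S_3=o(S_2)$. Since

$$\tau=\frac{S_2}{2S_3}\Big(\frac{\lambda_*^2}{\lambda^2}-1\Big),$$

the claims follow from Theorem 2 and Theorem 1(d). ∎

For $g=2,3$, the law (10) arises when $\lambda N^{2-g/2}$ tends to a positive constant. For $g\ge4$, the critical window is $\lambda^{-2}=\lambda_*^{-2}+2\tau S_3N^{4-g}$ with $\tau$ bounded. Eq. (5) and (P2) give its width and the scale of the energies in it.

| $g$ | Width in $\lambda^{-2}$ | Energy scale | Limit law |
|---|---|---|---|
| $4$ | $1$ | $N^{-2}/\ln N$ | (10) |
| $5$ | $N^{-1}$ | $N^{-3}$ | (10) |
| $6$ | $N^{-2}\ln N$ | $N^{-4}\ln N$ | (9) |
| $\ge7$ | $N^{-2}$ | $N^{-4}$ | (9) |

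## VI. Conclusion

For a fixed number of Gaussian or Wishart subunits with a GUE interaction, the non-interacting description of the lowest levels holds, up to shift and scale, exactly when $\tau\to+\infty$. Two sums over the non-interacting excitation energies decide how it fails. Divergence of $\sum\bar\xi_j^{-2}$ makes the threshold sharp. Divergence of $\sum\bar\xi_j^{-3}$ replaces the determinantal law (10) by the quadratic law (9). Beyond the window, the rescaled edge *mdos* averaged over $V$ has the single body GUE form.

Several questions remain open. Our proofs use formula (7), so they do not cover GOE or few body interactions. They use a sample dependent origin of energy, and we have not computed the *mdos* averaged over $H_0$ at a fixed energy. For Wishart subunits with $g\ge4$, we have not determined the fluctuations of $\lambda_*$, which are needed to describe a deterministic coupling at the threshold.

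## References

[1] P. Shukla, *Many body density of states in the edge of the spectrum: non-interacting limit*, arXiv:2202.02605.

[2] J. O. Lee and K. Schnelli, *Extremal eigenvalues and eigenvectors of deformed Wigner matrices*, arXiv:1310.7057.

[3] T. Shcherbina, J. Stat. Phys. **143**, 455 (2011); M. Capitaine and S. Péché, arXiv:1402.2262.

[4] T. Claeys, T. Neuschel and M. Venker, *Critical behavior of non-intersecting Brownian motions*, arXiv:1912.02142; see Remark 1.3(4).

[5] T. Neuschel and M. Venker, *Boundary asymptotics of non-intersecting Brownian motions: Pearcey, Airy and a transition*, arXiv:2212.03816.

[6] M. Katori and H. Tanemura, Commun. Math. Phys. **293**, 469 (2010).

[7] T. Assiotis and F. Li, *Infinite-dimensional Dyson Brownian motion(s)*, arXiv:2609.26386.

[8] T. Claeys and A. Doeraene, *Gaussian perturbations of hard edge random matrix ensembles*, arXiv:1601.00511.

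[9] J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005); S. Péché, Probab. Theory Relat. Fields **134**, 127 (2006).

[10] J. Ramírez, B. Rider and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011); J. Ramírez and B. Rider, Commun. Math. Phys. **288**, 887 (2009).

[11] P. J. Forrester, *Log-Gases and Random Matrices* (Princeton University Press, 2010).

[12] P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[13] E. Brézin and S. Hikami, Nucl. Phys. B **479**, 697 (1996); K. Johansson, Commun. Math. Phys. **215**, 683 (2001).
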